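# A CHARACTERIZATION OF THE POLYNOMIALLY β-MIXING SEQUENCES THAT PRESERVE TIME–SPACE DONSKER CLASSES

Claude

*Autonomous unpublished manuscript*

A stationary sequence with mixing rate $\beta_n=O(n^{-a})$, $a>1$, is considered. Its empirical process is proved to converge over every countable class of functions of time and observation that is Donsker for independent data if and only if $\sum c_t^{1/2}<\infty$, where $c_t$ measures how often $t$ rare events occur together. The theorem is false for $a=1$. For classes not depending on time the condition is sufficient, whereas the central limit theorem for every square-integrable function is not. For β-mixing Markov chains, convergence over all countable Donsker classes, covariances included, is equivalent to a spectral gap.

*Key words and phrases.* Empirical processes, Donsker classes, absolute regularity, clustering, spectral gap.

**1. Introduction and main theorem.** Throughout, $\{\xi_n:-\infty<n<\infty\}$ is strictly stationary, with values in a standard Borel space $S$ and marginal law $P$. Write $Q_n$ for the joint law of the past $(\xi_i)_{i\le0}$ and the future $(\xi_i)_{i\ge n}$, and $Q_n'$ for the product of their laws. Put

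$$\beta_n=\sup_A|Q_n(A)-Q_n'(A)|. \tag{1.1}$$

Restricting $A$ to rectangles gives the strong-mixing coefficient $\alpha_n$. The maximal correlation between this past and this future is denoted by $\rho_n$.

The functions indexing the empirical process will be allowed to depend on time, as they do in sequential and regression problems. Let $\Omega=(0,1]\times S$ and $M=\lambda\times P$, where $\lambda$ is Lebesgue measure. Take $U_1,U_2,\dots$ uniform on $[0,1)$, independent of one another and of $\{\xi_n\}$. Set

$$Z_{ni}=\Big(\frac{i-U_i}{n},\ \xi_i\Big),\qquad Y_n(f)=n^{-1/2}\sum_{i=1}^n\big(f(Z_{ni})-Mf\big). \tag{1.2}$$

The $U_i$ are present only because the grid $\{i/n\}$ is a null set. When $f$ depends on the observation alone, $Y_n(f)$ is the usual empirical process.

Let $Y_n^*$ be the empirical process of $n$ independent points with law $M$, and let $\|\cdot\|_{\mathcal F}$ be the supremum norm over a class $\mathcal F$. The class is called *Donsker* if $Y_n^*$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight limit. All classes will be countable, so that no measurability questions arise.

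Extending Billingsley's theorem for $\varphi$-mixing sequences ([2], Theorem 22.1), Deo [5] obtained the following.

THEOREM (Deo). *Let $S=[0,1]$, let $P$ be nonatomic, and let $\sum n^2\alpha_n^{1/2-\tau}<\infty$ for some $0<\tau<\frac12$. Then $t\mapsto Y_n(I_{[0,t]})$, with $I_{[0,t]}$ applied to the observation, converges weakly in $D[0,1]$ to a continuous Gaussian process.*

Rio ([17], Chapter 7) weakened the rate to $\alpha_n=O(n^{-a})$, $a>1$. For β-mixing sequences there are theorems for VC classes [1], for bracketing entropy in a norm that depends on the mixing rate [6], and for uniform entropy [16]. Levental [13] treats Harris chains. Dedecker, Kroll, Merlevède and Wendler [4] treat geometric strong mixing under a bracketing condition with logarithmic factors.

These theorems rest on entropy hypotheses. The uniform law of large numbers needs none: Nobel and Dembo [15] showed that it passes from independent data to every β-mixing sequence with the same marginal. The central limit theorem does not pass so freely, since it can fail for one square-integrable function of a geometrically ergodic chain [8]. We ask for which sequences it does pass, for all classes at once.

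Call $N$ a *count* if $N=\sum_{i=1}^mI_{B_i}(\xi_i)$ for some $m$ and measurable $B_1,\dots,B_m\subset S$, with $EN>0$. Define

$$c_t=\sup_N\frac{\Pr\{N\ge t,\ N\ge2EN\}}{EN},\qquad t=1,2,\dots, \tag{1.3}$$

the supremum being over all counts. The sequence $c_t$ is nonincreasing, and $c_t\le1/t$.

THEOREM 1. *Suppose that*

$$\beta_n=O(n^{-a})\quad\text{for some } a>1. \tag{1.4}$$

*Then the following are equivalent.*

(i) $\sum_t c_t^{1/2}<\infty$.

(ii) *There is a constant $K$ such that, for every $n$ and every countable $\mathcal F\subset L_1(M)$,*

$$E\|Y_n\|_{\mathcal F}\le K\max_{k\le n}E\|Y_k^*\|_{\mathcal F}. \tag{1.5}$$

(iii) *For every countable Donsker class $\mathcal F$ on $\Omega$, $Y_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process $Y$, and $EY(f)Y(g)=\lim EY_n(f)Y_n(g)$.*

(iv) *For every countable, uniformly bounded Donsker class $\mathcal F$ on $\Omega$, the sequence $\|Y_n\|_{\mathcal F}$ is bounded in probability.*

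Thus one scalar condition on sums of indicators makes every Donsker theorem for independent data available, with no change in its entropy or envelope hypotheses. Inequality (1.5) also applies to classes that are not Donsker.

The proof that (i) is necessary uses functions of time. For classes on $S$ alone, (i) is sufficient under (1.4), but we do not claim that it is always necessary. Two cases in which it is necessary are given in Section 3.

The nearest relative of Theorem 1 is the multiplier central limit theorem. Independent symmetric multipliers distributed as $w$ preserve the central limit theorem in all Banach spaces exactly when $\int_0^\infty\Pr\{|w|>t\}^{1/2}dt<\infty$. Sufficiency is due to Pisier and Fernique (see [7]) and necessity to Ledoux and Talagrand [12]. Our proof shows that under (1.4) the dependence can be reduced to independent clusters, whose sizes then act as multipliers.

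Theorem 1 is proved in Section 2. Section 3 treats the sequences of Billingsley and Deo, Markov chains, and two examples that mark the limits of the theorem.

**2. Proof of Theorem 1.** Four lemmas lead to sufficiency and two to necessity. The letter $K$ denotes constants that do not depend on $n$ or $\mathcal F$.

In Lemmas 1–4 we fix $n$, an exponent $p\in\{1,2\}$, and a countable class $\mathcal F$ with $\sup_{\mathcal F}|f|\in L_p(M)$. Put $\nu=nM$, which is the sum of the laws of the $Z_{ni}$. A *cluster* is a random measure on $\Omega$ that is a sum of at most $n$ unit masses. For a random signed measure $\zeta$ write

$$[\zeta]=\zeta-E\zeta,\qquad |||\zeta|||=\big(E\sup_{f\in\mathcal F}|\zeta(f)|^p\big)^{1/p}.$$

By Jensen's inequality, adding an independent centered term cannot decrease this norm. Let $R(\theta)$ be the norm of a Poisson process of intensity $\theta\nu$ whose points carry independent fair signs.

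LEMMA 1. *Let $\zeta_v$ be finitely many independent clusters, each with at most $t$ points, and let $\sum E\zeta_v\le u\nu$. Then*

$$|||\textstyle\sum_v[\zeta_v]|||\le4t\,R(u/t).$$

PROOF. Pad $\zeta_v$ with zero measures to a sum of exactly $t$ terms, and let $\kappa_v$ be one of them, chosen uniformly. Then $\zeta_v=tE(\kappa_v\mid\zeta_v)$. Jensen's inequality and symmetrization bound the left side by $2t\,|||\sum\epsilon_v\kappa_v|||$, with fair signs $\epsilon_v$.

Now use Le Cam's Poissonization. Replace each $\epsilon_v\kappa_v$ by the sum of a Poisson(1) number of terms from a sequence of independent copies of it. The conditional mean of the new sum, given the first copies, is $(1-e^{-1})\sum\epsilon_v\kappa_v$. The new sum is a signed Poisson process of intensity at most $(u/t)\nu$, so its norm is at most $R(u/t)$. Finally, $2/(1-e^{-1})<4$. ∎

The next proof adapts the procedure of ordering a graph by repeatedly removing its vertices of small degree.

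LEMMA 2. *Let $\zeta_v$ be finitely many independent clusters, and let $u_0,u_1,\dots$ be positive. Suppose that $\sum E\zeta_v\le u_0\nu$ and that, for all measurable $B$ and all $j\ge0$,*

$$\sum_vE\big(\zeta_v(B);\ \zeta_v(B)>2^j\big)\le u_{j+1}\,\nu(B). \tag{2.1}$$

*Then $|||\sum_v[\zeta_v]|||\le4\sum_{j\ge0}2^jR(2^{1-j}u_j)$.*

PROOF. Fix $j$, and let $\zeta_v'\le\zeta_v$ be a cluster that is a function of $\zeta_v$. The $\zeta_v'$ also satisfy (2.1). Starting from $B_0=\Omega$, let $w_l$ be the $\nu$-density of

$$\sum_vE\big(\zeta_v'(\cdot\cap B_l);\ \zeta_v'(B_l)>2^j\big),$$

and put $B_{l+1}=B_l\cap\{w_l>2u_{j+1}\}$. By (2.1) and Markov's inequality, $\nu(B_{l+1})\le\nu(B_l)/2$. Hence $l(v)=\min\{l:\zeta_v'(B_l)\le2^j\}$ is almost surely finite.

Split $\zeta_v'$ into its restriction to $B_{l(v)}$, which has at most $2^j$ points, and a remainder. A point in $B_l\setminus B_{l+1}$ belongs to the remainder exactly when $\zeta_v'(B_l)>2^j$. On this set, therefore, the total mean of the remainders has density $w_l\le2u_{j+1}$.

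Apply this splitting to $\zeta_v$ with $j=0$, to the remainders with $j=1$, and so on. Nothing remains once $2^j\ge n$. We obtain $\zeta_v=\sum_j\zeta_{vj}$, where $\zeta_{vj}$ is a function of $\zeta_v$, has at most $2^j$ points, and satisfies $\sum_vE\zeta_{vj}\le2u_j\nu$. Apply Lemma 1 for each $j$ and add. ∎

LEMMA 3. *Assume* (i). *There are a constant $D$ and a nonincreasing function $d$ on $(0,\infty)$, neither depending on $n$, such that*

$$d(t)\le D/t,\qquad\sum_{j\ge0}\big(2^jd(2^j)\big)^{1/2}<\infty, \tag{2.2}$$

*and the following holds. If $N=\sum_iI_B(Z_{ni})$ with $B\subset\Omega$ measurable, and $\chi$ is a random variable with $0\le\chi\le1$, then*

$$E(\chi N;\ N>t)\le\big(4E\chi+d(t)\big)\nu(B). \tag{2.3}$$

PROOF. Let $\mu=EN=\nu(B)$. Given the $U_i$, the variable $N$ is a count or vanishes. Its conditional mean $\mu'$ is a sum of independent variables with values in $[0,1]$, so $E(\mu'-\mu)^4\le\mu+3\mu^2$. For an integer $s\ge1$ and $x=\max(s,4\mu)$, it follows that

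$$\Pr\{N\ge x\}\le c_sE\mu'+\Pr\{\mu'>x/2\}\le c_s\mu+4^4x^{-4}(\mu+3\mu^2)\le c_s'\mu,$$

where $c_s'=c_s+2^9s^{-3}$. Moreover,

$$NI_{\{N>t\}}\le4\mu+2\sum_{s>t/2}I_{\{N\ge\max(s,4\mu)\}}.$$

This gives (2.3) with $d(t)=2\sum_{s>t/2}c_s'$.

The sequence $c_s'$ is nonincreasing and its square roots are summable. Hence $c_s'=O(s^{-2})$, which gives the first part of (2.2), and $\sum2^i(c'_{2^i})^{1/2}<\infty$. For $j\ge1$ we have $d(2^j)\le2\sum_{i\ge j-1}2^ic'_{2^i}$. Taking square roots term by term and summing over $j$ first gives the second part. ∎

The main step is the following comparison.

LEMMA 4. *Assume* (1.4) *and* (i). *There are numbers $K_j\ge1$ and $\theta_j>0$, not depending on $n$, $p$ or $\mathcal F$, with $\sum K_j\theta_j^{1/2}<\infty$ and*

$$|||\textstyle\sum_{i\le n}[\delta_{Z_{ni}}]|||\le\sum_jK_jR(\theta_j). \tag{2.4}$$

PROOF. *Step 1. A tree of blocks.* We use Cantor-like index sets, as in [14]. Choose $0<\varepsilon<1$ with $a(1-\varepsilon)-\varepsilon>(1+\varepsilon)^2$, and put $b=1+\varepsilon$. Given an integer $m_0$, define for $k\ge1$

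$$r_k=\lceil m_{k-1}^{\varepsilon}\rceil,\qquad q_k=\lceil m_{k-1}^{1-\varepsilon}\rceil,\qquad m_k=r_k(m_{k-1}+q_k),\qquad\eta_k=r_k^{-1/3}.$$

Then $m_{k-1}^{b}\le m_k\le4m_{k-1}^{b}$. Fix $m_0$ so large that $\prod_k(1+q_k/m_{k-1})\le2$ and, for all $k\ge1$,

$$r_k\beta_{q_k}\le\tfrac12m_k^{-b},\qquad12m_k^{-b}\le\eta_k\le\frac1{18D},\qquad\eta_{k+1}\le\tfrac12\eta_k. \tag{2.5}$$

Let $C_0=\{1,\dots,m_0\}$, and let $C_k$ be the union of the translates $C_{k-1}+l(m_{k-1}+q_k)$, $0\le l<r_k$. Then $C_k\subset[1,m_k]$ and $|C_k|\ge m_k/2$.

Choose $J\ge1$ with $m_J\ge n$. Every integer lies in exactly $|C_J|$ translates of $C_J$, and at most $2m_J$ translates meet $[1,n]$. At the cost of a factor 4, it is therefore enough to prove (2.4) with $i$ restricted to one translate of $C_J$.

The copies of $C_k$ that make up this translate, intersected with $[1,n]$, are the *blocks of level $k$*. They form a tree. For a block $v$, put $\Omega_v=\bigcup_{i\in v}((i-1)/n,i/n]\times S$ and let $Q_v$ be the law of $z=(Z_{ni})_{i\in v}$. Write $N_z=\sum_{i\in v}\delta_{z_i}$. If $v$ has level $k\ge1$, let $Q_v'$ be the product of the laws of its children. Detaching the children one at a time shows that the minimum $Q_v\wedge Q_v'$ has mass at least $1-r_k\beta_{q_k}$.

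*Step 2. Exceptional parts.* We shall set aside the part of $Q_v$ that cannot be matched with $Q_v'$. A rare value may fall in this part at many levels. To avoid counting it at all of them, we set aside every configuration containing it at the next level down, and delete it thereafter.

Define sets $A_v,D_v\subset\Omega_v$ from the root downward, both being empty at the root. Let $v$ have level $k\ge1$. Let $Q_v^0$ be the restriction of $Q_v\wedge Q_v'$ to $\{z:N_z(A_v)=0\}$, and denote its mass by $1-\pi_v$. Define $h_v$, with $0\le h_v\le I_{\Omega_v}$, by

$$\int N_z(B)\,(Q_v-Q_v^0)(dz)=\int_Bh_v\,d\nu .$$

For each child $w$ of $v$ put

$$A_w=\{h_v>\eta_k\}\cap\Omega_w,\qquad D_w=(D_v\cup A_v)\cap\Omega_w.$$

We claim that

$$\pi_v\le m_k^{-b}\quad\text{for every block } v \text{ of level } k\ge1. \tag{2.6}$$

Since $\pi_v\le r_k\beta_{q_k}+\nu(A_v)$, it suffices to show that $\nu(A_v)\le\frac12m_k^{-b}$. This holds at the root. Suppose it holds for $v$, and let $B=\{h_v>\eta_k\}$. Apply (2.3) with $\chi$ the density of $Q_v-Q_v^0$ with respect to $Q_v$, and with $t=3D/\eta_k$. By (2.5),

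$$\eta_k\nu(B)\le t\pi_v+(4\pi_v+D/t)\nu(B)\le3D\pi_v/\eta_k+\tfrac23\eta_k\nu(B).$$

Also $\pi_v\le m_k^{-b}\le\eta_k^3m_{k-1}^{-b}$. Consequently

$$\nu(A_w)\le\nu(B)\le9D\pi_v\eta_k^{-2}\le\tfrac12m_{k-1}^{-b},$$

and (2.6) follows by induction.

*Step 3. Reduction to independent clusters.* All the variables introduced in this step are mutually independent. For each block $v$, let $\mu_v$ be distributed as the restriction of $N_z$ to $\Omega_v\setminus D_v$ under $Q_v$. If $v$ has positive level, introduce also:

- Bernoulli variables $\chi_v$ and $\chi_v'$ with mean $\pi_v$;
- clusters $\sigma_v$ and $\omega_v$, distributed as the restriction of $N_z$ to $\Omega_v\setminus D_v$ under $Q_v^0/(1-\pi_v)$ and $(Q_v-Q_v^0)/\pi_v$ respectively;
- a cluster $\omega_v'$, distributed as the restriction of $N_z$ to $\Omega_v\setminus(D_v\cup A_v)$ under $(Q_v'-Q_v^0)/\pi_v$.

If $\pi_v=0$, take $\omega_v=\omega_v'=0$. Under $Q_v^0$ there are no points in $A_v$. Hence, with $w$ running over the children of $v$,

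$$\mu_v\overset{d}{=}\sigma_v-\chi_v\sigma_v+\chi_v\omega_v,\qquad\sum_w\mu_w\overset{d}{=}\sigma_v-\chi_v'\sigma_v+\chi_v'\omega_v'. \tag{2.7}$$

Put $\zeta_v=\chi_v\omega_v$ at positive levels and $\zeta_v=\mu_v$ at level 0. Let $\sum^{(k)}$ denote summation over the blocks of level $k$, and set

$$W_k=\sum_{j=k}^J\textstyle\sum^{(j)}[\zeta_v],\qquad\Phi_k=|||W_{k+1}+\sum^{(k)}[\mu_v]|||,\qquad e_k=|||\sum^{(k)}[\chi_v\sigma_v]|||.$$

For $k\ge1$, use the first identity in (2.7), then add an independent centered term, then use the second identity:

$$\begin{aligned}\Phi_k&\le|||W_k+\textstyle\sum^{(k)}[\sigma_v]|||+e_k\\&\le|||W_k+\textstyle\sum^{(k)}[\sigma_v]+\sum^{(k)}[\chi_v'\omega_v']|||+e_k\ \le\ \Phi_{k-1}+2e_k.\end{aligned}$$

The quantity to be bounded is $\Phi_J$, and we have shown that

$$\Phi_J\le|||W_0|||+2\sum_{k=1}^Je_k. \tag{2.8}$$

The clusters $\chi_v\sigma_v$ of level $k$ have at most $m_k$ points. By (2.6) their total mean is at most $2m_k^{-b}\nu$. Lemma 1 gives $e_k\le4m_kR(2m_k^{-1-b})$. Since $\sum m_k^{(1-b)/2}<\infty$, these terms are of the form required in (2.4).

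*Step 4. The sizes of the clusters.* It remains to apply Lemma 2 to $W_0$. Let $g_k\le1$ be the $\nu$-density of $\sum^{(k)}E\zeta_v$. For $k\ge1$ it equals $\sum^{(k)}h_vI_{\Omega_v\setminus D_v}$. Put $F_k=\{g_k>\eta_k\}$ for $k\ge1$.

A point of $F_k$ lies in $A_w$ for its block $w$ of level $k-1$. It is thus deleted at all levels $j\le k-2$, and $g_j$ vanishes there. So *no point belongs to more than two of the sets $F_k$*. In particular,

$$\sum_{k\ge0}g_k\le3+\sum_{k\ge1}\eta_k\le K.$$

Write $V_k(B,t)=\sum^{(k)}E(\zeta_v(B);\zeta_v(B)>t)$. This vanishes when $m_k\le t$, and $V_0(B,t)\le m_0^bt^{-b}\nu(B)$. For $k\ge1$, apply (2.3) to each set $B\cap\Omega_v\setminus D_v$, with $\chi$ as in Step 2, and add. This yields

$$V_k(B,t)\le\big(4m_k^{-b}+d(t)\big)\nu(B). \tag{2.9}$$

For $x,y\ge0$ we have $(x+y)I_{\{x+y>t\}}\le2x+2yI_{\{y>t/2\}}$. Taking $x=\zeta_v(B\setminus F_k)$ and $y=\zeta_v(B\cap F_k)$, and using (2.9), we get a second bound:

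$$V_k(B,t)\le2\eta_k\nu(B)+2\big(4m_k^{-b}+d(t/2)\big)\nu(B\cap F_k). \tag{2.10}$$

Let $t\ge1$, and consider the levels $k\ge1$ with $m_k>t$. If $k_0$ is the first of them, then $\eta_{k_0+i+1}\le t^{-\varepsilon b^i/3}$. So the number of these levels with $\eta_k>t^{-b}$ is bounded independently of $t$. Use (2.9) for them. For the others use (2.10), noting that their $\eta_k$ sum to at most $2t^{-b}$ and that $\sum_k\nu(B\cap F_k)\le2\nu(B)$. Altogether,

$$\sum_{k\ge0}V_k(B,t)\le K\big(t^{-b}+d(t/2)\big)\nu(B).$$

Lemma 2 therefore applies to $W_0$ with $u_j=K(2^{-jb}+d(2^{j-2}))$. By (2.2), and because $b>1$, the series $\sum2^j(2^{1-j}u_j)^{1/2}$ converges. Together with (2.8), this proves the lemma. ∎

For necessity we add up classes whose fluctuations peak at different sample sizes, in the spirit of [12].

LEMMA 5. *For each $j$ in a finite set, let there be given $L_j$ disjoint subsets of $\Omega$, called cells, of equal $M$-measure and of total measure $w_j>0$, and an integer $1\le H_j\le L_j$. Let $\mathcal G$ consist of the functions*

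$$\sum_j(H_jw_j)^{-1/2}I_{G_j},$$

*where $G_j$ is a union of at most $H_j$ cells of the $j$th family. Suppose that, for each $x>0$, at most four $j$ have $H_j/w_j\in[x,2x]$. Then, with an absolute constant $K$,*

$$\sup_kE\|Y_k^*\|_{\mathcal G}\le K+2\sum_j(H_j/L_j)^{1/4}.$$

PROOF. Consider one family, omit its subscript, and put $x=kw/H$. Let $\Delta_l$ be the centered number of the $k$ independent points that fall in cell $l$. With $u=kw/L$ we have $E|\Delta_l|\le2u$ and $E\Delta_l^4\le u+3u^2$.

The expected sum of the $H$ largest $|\Delta_l|$ is thus at most $2Lu=2Hx$. By Hölder's inequality it is also at most

$$H^{3/4}\big(L(u+3u^2)\big)^{1/4}=H\big(x+3x^2H/L\big)^{1/4}.$$

Divide by $(kHw)^{1/2}=Hx^{1/2}$. The contribution of this family is at most $2\min(x,1/x)^{1/4}+2(H/L)^{1/4}$. By the spacing hypothesis, the sum over $j$ of the first terms is bounded by a geometric series. ∎

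LEMMA 6. *Suppose there is a constant $K$ with the following property. For every $A$ there are an $n$ and a finite class $\mathcal G$ of functions bounded by 1 such that*

$$\sup_kE\|Y_k^*\|_{\mathcal G}\le K,\qquad\Pr\{\|Y_n\|_{\mathcal G}\ge A\}\ge\tfrac12.$$

*Then* (iv) *fails. If the classes $\mathcal G$ do not depend on time, it fails for a class on $S$.*

PROOF. Let $\mathcal G_l$ correspond to $A=l2^l$, and put $\mathcal F=\bigcup_l2^{-l}\mathcal G_l$. Clearly $\|Y_n\|_{\mathcal F}$ is not bounded in probability. The supremum of $|Y_k^*|$ over the classes with $l>L$ has mean at most $K2^{-L}$, for every $k$. With the finite-dimensional central limit theorem, this shows that $\mathcal F$ is Donsker. ∎

PROOF OF THEOREM 1. We use the following facts from [18], Section 2.3. A Donsker class $\mathcal F$ is totally bounded in the standard deviation semimetric of $M$, and

$$\sup_kE\|Y_k^*\|_{\mathcal F}<\infty,\qquad\lim_{\delta\to0}\limsup_kE\|Y_k^*\|_{\mathcal F_\delta}=0. \tag{2.11}$$

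Here $\mathcal F_\delta$ consists of the differences of members of $\mathcal F$ at distance less than $\delta$.

(i) ⇒ (ii). We may assume that $Mf=0$ for all $f\in\mathcal F$, and that $\Lambda=\max_{k\le n}E\|Y_k^*\|_{\mathcal F}$ is finite. Take $p=1$. Let $s_k$ be the norm of $k$ independent points of law $M$ carrying fair signs. The sequence $s_k$ is nondecreasing and subadditive, and $s_k\le2k^{1/2}E\|Y_k^*\|_{\mathcal F}$ by symmetrization. Hence $s_k\le4\Lambda(k^{1/2}+kn^{-1/2})$ for all $k$.

Averaging over a Poisson $k$ with mean $n\theta$ gives

$$R(\theta)\le4\Lambda n^{1/2}(\theta^{1/2}+\theta). \tag{2.12}$$

The $\theta_j$ of Lemma 4 are bounded, so (1.5) follows.

(i) ⇒ (iii). If $\sup_kE\|Y_k^*\|_{\mathcal F}<\infty$, the same averaging shows that

$$\limsup_nn^{-1/2}R(\theta)\le2\theta^{1/2}\limsup_kE\|Y_k^*\|_{\mathcal F}.$$

Lemma 4 and dominated convergence, justified by (2.12), then give

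$$\limsup_nE\|Y_n\|_{\mathcal F}\le K\limsup_kE\|Y_k^*\|_{\mathcal F}.$$

Apply this to $\mathcal F_\delta$. By (2.11), $Y_n$ is asymptotically equicontinuous on every countable Donsker class.

Next, Lemma 4 with $p=2$ and a single function gives

$$EY_n(f)^2\le K\,Mf^2. \tag{2.13}$$

Suppose that $f(u,x)=\sum_lI_{J_l}(u)f_l(x)$, with finitely many disjoint intervals $J_l$ and bounded $f_l$. Up to an error $O(n^{-1/2})$, $Y_n(f)$ is the sum over $l$ of

$$n^{-1/2}\sum_{i/n\in J_l}(f_l(\xi_i)-Pf_l).$$

Each of these is asymptotically normal, with convergent variance, by the central limit theorem for bounded stationary sequences with $\sum\alpha_n<\infty$ ([9], Theorem 18.5.4; [5], Lemma 2). Deleting $\lfloor n^{1/4}\rfloor$ terms at the end of each shows that they are asymptotically independent. Their covariances are $O(n^{-1}\sum_{k\le n}k\alpha_k)=o(1)$.

Such functions $f$ are dense in $L_2(M)$. By (2.13), asymptotic normality and convergence of the variance extend to every $f\in L_2(M)$. The Cramér–Wold device gives the finite-dimensional limits. With equicontinuity and total boundedness, this proves (iii) ([18], Theorems 1.5.4 and 1.5.7).

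(ii) ⇒ (iv) follows from (2.11), and (iii) ⇒ (iv) is clear.

(iv) ⇒ (i). Suppose that (i) fails, so that $\sum2^jc_{2^j}^{1/2}=\infty$. For each $j$ choose a count $N_j=\sum_{i\le\ell_j}I_{B_{ij}}(\xi_i)$ for which, with

$$\mu_j=EN_j,\qquad T_j=\max(2^j,2\mu_j),\qquad p_j=\Pr\{N_j\ge T_j\},\qquad\vartheta_j=p_j/\mu_j,$$

we have $\vartheta_j\ge c_{2^j}/2$. Put $y_j=T_j\vartheta_j^{1/2}$. Note that $\vartheta_j\le2^{-j}$ and $y_j^2\ge2^{j+1}p_j$.

There are finite index sets $\mathcal J$ with the following three properties: $\sum_{\mathcal J}y_j$ is as large as we please; $\sum_{\mathcal J}p_j^{1/4}$ stays bounded; and the $\vartheta_j$, $j\in\mathcal J$, lie in distinct intervals $(2^{-l-1},2^{-l}]$. Indeed, if the $y_j$ are unbounded, a single index will do. Otherwise $\sum_jp_j^{1/4}<\infty$. In that case keep, for each such interval, the largest $j$ with $\vartheta_j$ in it. Its term $2^j\vartheta_j^{1/2}\le y_j$ is at least a third of the sum of all the terms $2^i\vartheta_i^{1/2}$ belonging to that interval. So the retained $y_j$ have infinite sum, and a long finite part of them will do.

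Fix such a set $\mathcal J$, and let $n$ be large. For $j\in\mathcal J$ put $L_j=\lfloor n/\ell_j\rfloor$ and $H_j=\lfloor L_jp_j/2\rfloor$. Take as cells the sets

$$\bigcup_{i\le\ell_j}\Big(\frac{l\ell_j+i-1}{n},\frac{l\ell_j+i}{n}\Big]\times B_{ij},\qquad0\le l<L_j.$$

Each has measure $\mu_j/n$, so $n\vartheta_j/4\le H_j/w_j\le n\vartheta_j$. Lemma 5 applies, and it bounds $\sup_kE\|Y_k^*\|_{\mathcal G}$ independently of $\mathcal J$. The functions in $\mathcal G$ are bounded by 1, because $H_jw_j\to\infty$.

The numbers of points $Z_{ni}$ in the cells are successive shifts of $N_j$. By the law of large numbers for mixing sequences, with probability tending to one, at least $H_j$ cells of each family contain $T_j$ points or more. Choosing $H_j$ such cells for each $j$ gives

$$\|Y_n\|_{\mathcal G}\ge\sum_{j\in\mathcal J}(T_j-\mu_j)\Big(\frac{H_j}{nw_j}\Big)^{1/2}\ge\tfrac14\sum_{j\in\mathcal J}y_j.$$

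By Lemma 6, (iv) fails. ∎

**3. Examples.** The simplest way to check (i) is through a fourth moment. If every count satisfies

$$E(N-EN)^4\le K\big(EN+(EN)^2\big), \tag{3.1}$$

then Markov's inequality gives $c_t=O(t^{-3})$.

EXAMPLE 1. *The sequences of Billingsley and Deo.* The computation in Lemma 4 of [5] yields (3.1) whenever $\sum n^2\rho_n<\infty$. Let $p_i=P(B_i)$ and $X_i=I_{B_i}(\xi_i)-p_i$, and put $\rho_0=1$. For $i\le j\le k\le l$, splitting at the largest of the three gaps, say $g$, gives

$$|EX_iX_jX_kX_l|\le\rho_g(p_ip_l)^{1/2}+\rho_{j-i}\rho_{l-k}(p_ip_jp_kp_l)^{1/2}.$$

Given $g$ and one of $i,l$, there are at most $3(g+1)^2$ quadruples. Summation, with $2(xy)^{1/2}\le x+y$, proves (3.1).

Since $\beta_n\le\varphi_n$ and $\rho_n\le2\varphi_n^{1/2}$ (see [3]), Billingsley's condition $\sum n^2\varphi_n^{1/2}<\infty$ implies (1.4) and (i).

For real Gaussian sequences, so does Deo's condition. Here $\rho_n\le2\pi\alpha_n$ (see [3]). Let $s_0\ge s_1\ge\cdots$ be the canonical correlations between $(\xi_i)_{i\le0}$ and $(\xi_i)_{i\ge n}$. The minimax principle gives $s_k\le\rho_{n+k}$, and the mutual information is $-\frac12\sum\log(1-s_k^2)$ ([10], Chapter IV). By Pinsker's inequality, $\beta_n^2=O(\sum_{k\ge n}\rho_k^2)=O(n^{-5})$. Thus the examples in Section 3 of [5] satisfy (ii) and (iii).

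EXAMPLE 2. *Markov chains.* Here no rate has to be assumed, and functions of time are not needed for necessity.

THEOREM 2. *For a stationary Markov chain with $\beta_n\to0$, the following are equivalent.*

(a) *The chain has a spectral gap in $L_2(P)$, that is, $\rho_n<1$ for some $n$.*

(b) *Conditions* (1.4) *and* (i) *hold.*

(c) *The conclusion of* (iii), *including convergence of the covariances, holds for every countable Donsker class on $S$.*

PROOF. Let $T$ be the transition operator, and let $\Pi f=Pf$. For Markov chains $\rho_n=\|T^n-\Pi\|$, and $\beta_n$ may be computed from the pair $(\xi_0,\xi_n)$ (see [3]).

(a) ⇒ (b). The $\rho_n$ decay geometrically, so (i) follows from Example 1. The $\beta_n$ also decay geometrically. This is known (compare [11]), and a short proof is as follows.

Choose $m$ with $\rho_m+2\beta_m^{1/2}\le\frac12$. The Jordan decomposition of the law of $(\xi_0,\xi_m)$ minus $P\times P$ gives $T^m-\Pi=B-C$, with positive kernels $B$ and $C$. The kernel $C$ has a density at most 1 and mass $\beta_m$. Hence its Hilbert–Schmidt norm is at most $\beta_m^{1/2}$, and $\|B\|\le\rho_m+\beta_m^{1/2}$.

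Expanding the power, $T^{mk}-\Pi=(B-C)^k$ is the sum of $B^k$ and an operator of Hilbert–Schmidt norm at most $2^{-k}$. The positive kernel $B^k$ has mass $\langle1,B^k1\rangle\le2^{-k}$. Therefore $\beta_{mk}\le2^{-k}$.

(b) ⇒ (c) is contained in Theorem 1.

(c) ⇒ (a). Apply (c) to single functions. The uniform boundedness principle gives $EY_n(f)^2\le K\|f\|_2^2$ on $L_2(P)$. Let $G=I+T+\dots+T^{n-1}$. For $g,h\ge0$,

$$n\langle g,Gh\rangle\le E\sum_{i\le2n}g(\xi_i)\sum_{j\le2n}h(\xi_j)\le2nK\|g\|_2\|h\|_2+4n^2\,Pg\,Ph.$$

Thus $\|Gh\|_2\le2K\|h\|_2+4nPh$. Use this twice, together with $G^2h\ge nT^{n-1}h$, to obtain

$$\|T^{n-1}h\|_2\le4K^2n^{-1}\|h\|_2+(8K+4n)Ph.$$

Fix $n\ge16K^2$ and put $L=4(8K+4n)$. Let $Pf=0$ and $\|f\|_2=1$, and write $f=f_1+f_2$ with $f_2=fI_{\{|f|>L\}}$. Then $P|f_2|\le1/L$, so $\|(T^m-\Pi)f_2\|_2\le\frac12$ for $m\ge n$. Also $\|(T^m-\Pi)f_1\|_2^2\le4L^2\beta_m$. Hence $\rho_m<1$ for large $m$. ∎

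The last two examples share a construction. Let $(\tau_i,V_i)$, $i\in\mathbb Z$, be independent copies of $(\tau,V)$, where $\tau\ge1$ is an integer with finite mean and $V=(V(0),V(1),\dots)$ is a sequence in $[0,1)$. Put

$$i(l)=\min\{i\le l:\ i+\tau_i>l\},\qquad\xi_l=V_{i(l)}(l-i(l)).$$

Resampling the pairs with $i\le0$ shows that

$$\beta_n\le2\sum_{t>n}\Pr\{\tau\ge t\}. \tag{3.2}$$

Call $l$ *exposed* if $i(l)=l$. This event is independent of $(\tau_l,V_l)$ and has probability $\prod_{t\ge2}\Pr\{\tau<t\}$. When it occurs, $\xi_{l+h}=V_l(h)$ for $0\le h<\tau_l$. The runs belonging to different exposed indices are disjoint.

EXAMPLE 3. *The central limit theorem for every function in $L_2(P)$ is not enough.* Let $V$ be a constant sequence whose value, also written $V$, is uniform. For $j\ge4$ let $B_j$ be disjoint intervals of lengths $\delta_j=\exp(-2^j)$. Fix $s\ge0$. Given $V\in B_j$, let $\tau=2^j$ with probability $\gamma_j=4^{-j}j^{-2s}$. In all other cases let $\tau=1$. We prove the following.

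*For every $s\ge0$, $\beta_n$ decays geometrically, $\rho_n\not\to0$, and $Y_n(f)$ is asymptotically normal, with convergent variance, for every $f\in L_2(P)$. If $s>1$, then* (i) *holds. If $s\le1$, then* (iv) *fails for a class on $S$.*

The decay of $\beta_n$ follows from (3.2). We have $E(\tau\mid V)\le\frac{17}{16}$ and $E(\tau^2\mid V)\le2$, and an index is exposed with probability at least $\frac{15}{16}$. Hence $\frac{15}{16}\lambda\le P\le\frac{17}{16}\lambda$.

The events $\{\xi_{-1}=\xi_0\in B_j\}$ and $\{\xi_n=\xi_{n+1}\in B_j\}$ each have probability at most $2^j\delta_j\gamma_j$. Their intersection has probability at least $\frac{15}{16}(2^j-n-2)\delta_j\gamma_j$. Letting $j\to\infty$ gives $\rho_n\ge\frac{15}{16}$.

Let $\xi^{(i)}$ be the sequence obtained on replacing $\tau_i$ by 1 and $V_i$ by a fresh uniform variable. It is independent of $(\tau_i,V_i)$, and its marginals are at most $\frac{17}{16}\lambda$. It differs from $\xi$ only at indices $l\in[i,i+\tau_i)$ at which $\xi_l=V_i$. The Efron–Stein and Cauchy–Schwarz inequalities give

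$$EY_n(f)^2\le2E\tau^2f(V)^2+\tfrac{17}{8}E\tau^2\int f^2d\lambda\le K\,Pf^2.$$

So the central limit theorem extends from bounded functions to $L_2(P)$.

Now let $N=\sum_lI_{A_l}(\xi_l)$ be a count with mean $\mu$, where $A_l$ is empty outside the range of summation. Then $N\le\sum_iX_i$, where the variables $X_i=\sum_{0\le h<\tau_i}I_{A_{i+h}}(V_i)\le\tau_i$ are independent. For any $\psi\ge0$,

$$\sum_iEX_i\psi(\tau_i)\le\tfrac{16}{15}\,\mu\,\operatorname{ess\,sup}E(\tau\psi(\tau)\mid V).$$

Put $T=\max(t,2\mu)$, with $t\ge12$. It follows that $\sum EX_i\le2T/3$, that $\sum EX_i^2\le3\mu$, and that

$$\Pr\{\max X_i>T/6\}\le K\mu T^{-2}(\log T)^{-2s}.$$

By Bennett's inequality,

$$\Pr\Big\{\sum\min(X_i,T/6)\ge T\Big\}\le(54e\mu/T^2)^2\le K\mu T^{-3}.$$

Thus $c_t=O(t^{-2}(\log t)^{-2s})$, and (i) holds when $s>1$.

Finally, let $s\le1$. For $4\le j\le J$ and large $n$, cut $B_j$ into $L_j=2^jn$ cells of equal $P$-measure, and put $H_j=\lfloor n\delta_j\gamma_j/2\rfloor$. Then $n\gamma_j/4\le H_j/w_j\le n\gamma_j$, and Lemma 5 gives a bound independent of $J$.

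By the ergodic theorem, with probability tending to one, $[1,n]$ contains $H_j$ exposed runs of length $2^j$ for each $j$. The cells containing their values form a set $G_j$ that holds at least $2^jH_j$ observations, while $nP(G_j)\le H_j$. Hence

$$\|Y_n\|_{\mathcal G}\ge\sum_{j=4}^J(2^j-1)\Big(\frac{H_j}{nw_j}\Big)^{1/2}\ge\tfrac14\sum_{j=4}^Jj^{-s},$$

and Lemma 6 applies.

EXAMPLE 4. *Theorem 1 is false for $a=1$.* Let $\Pr\{\tau\ge t\}=t^{-2}$. Let $V(h)$ be a cubic polynomial in $h$, reduced modulo 1, whose four coefficients are uniform and independent of one another and of $\tau$. By (3.2), $\beta_n\le2/n$.

A nonsingular integer matrix preserves Haar measure on the torus. Applied to Vandermonde matrices, this shows that any four of the $\xi_l$ are independent and uniform. So (3.1) holds, and with it (i). We show that (iv) nevertheless fails for a class on $S$.

An index is exposed with probability $\frac12$. Given $L$, the ergodic theorem provides an $n\ge L^2$ for which the following has probability at least $\frac12$: for every $t\le L$, the number of exposed $i\in[1,n-L]$ with $\tau_i\ge t$ lies between $n/(3t^2)$ and $n/t^2$.

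Cut $[0,1)$ into equal arcs of length $\varepsilon$. A *track* is the union of the arcs that meet $\{v(0),\dots,v(L-1)\}$, where $v$ is a cubic polynomial modulo 1. Let $\mathcal G$ be the finite class of functions

$$f=n^{-1/2}\sum_{t=1}^LI_{G_t},\qquad G_t\text{ a union of at most } n/t^2\text{ tracks}.$$

On the event just described, choose for $G_t$ the tracks of the corresponding $V_i$. Then $G_t$ holds at least $n/(3t)$ observations, so

$$\|Y_n\|_{\mathcal G}\ge\tfrac13\log L-nL^2\varepsilon.$$

For independent points, summing fourth moments over the arcs gives

$$E\|Y_k^*\|_{\mathcal G}\le n^{1/2}L^2(k^{-1}+3\varepsilon)^{1/4}.$$

This is at most 1 when $\varepsilon$ is small and $k\ge k_0$, where $k_0$ does not depend on $\varepsilon$.

For $k<k_0$, observe that the vectors $(v(h_1),\dots,v(h_5))$ with $0\le h_i<L$ form a compact null subset of the five-dimensional torus. So the probability that some track contains five of the first $k_0$ points tends to zero with $\varepsilon$. When no track does, the sum of any $f\in\mathcal G$ over the first $k$ points is at most

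$$n^{-1/2}\sum_{t\ge1}\min(k,4n/t^2)\le4k^{1/2}.$$

Since $0\le f\le1$ and $\sup_{\mathcal G}Pf\to0$ as $\varepsilon\to0$, we obtain $\sup_kE\|Y_k^*\|_{\mathcal G}\le5$ for small $\varepsilon$. As $L$ is arbitrary, Lemma 6 applies.

## REFERENCES

[1] Arcones, M. A. and Yu, B. (1994). Central limit theorems for empirical and U-processes of stationary mixing sequences. *J. Theoret. Probab.* **7** 47–71.

[2] Billingsley, P. (1968). *Convergence of Probability Measures.* Wiley, New York.

[3] Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.* **2** 107–144.

[4] Dedecker, J., Kroll, M., Merlevède, F. and Wendler, M. (2026). The empirical process of strongly mixing data. arXiv:2612.26461.

[5] Deo, C. M. (1973). A note on empirical processes of strong-mixing sequences. *Ann. Probab.* **1** 870–875.

[6] Doukhan, P., Massart, P. and Rio, E. (1995). Invariance principles for absolutely regular empirical processes. *Ann. Inst. H. Poincaré Probab. Statist.* **31** 393–427.

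[7] Giné, E. and Zinn, J. (1984). Some limit theorems for empirical processes. *Ann. Probab.* **12** 929–989.

[8] Häggström, O. (2005). On the central limit theorem for geometrically ergodic Markov chains. *Probab. Theory Related Fields* **132** 74–82.

[9] Ibragimov, I. A. and Linnik, Yu. V. (1971). *Independent and Stationary Sequences of Random Variables.* Wolters-Noordhoff, Groningen.

[10] Ibragimov, I. A. and Rozanov, Yu. A. (1978). *Gaussian Random Processes.* Springer, New York.

[11] Kontoyiannis, I. and Meyn, S. P. (2012). Geometric ergodicity and the spectral gap of non-reversible Markov chains. *Probab. Theory Related Fields* **154** 327–339.

[12] Ledoux, M. and Talagrand, M. (1986). Conditions d'intégrabilité pour les multiplicateurs dans le TLC banachique. *Ann. Probab.* **14** 916–921.

[13] Levental, S. (1988). Uniform limit theorems for Harris recurrent Markov chains. *Probab. Theory Related Fields* **80** 101–118.

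[14] Merlevède, F., Peligrad, M. and Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. In *High Dimensional Probability V* 273–292. IMS, Beachwood.

[15] Nobel, A. and Dembo, A. (1993). A note on uniform laws of averages for dependent processes. *Statist. Probab. Lett.* **17** 169–172.

[16] Rio, E. (1998). Processus empiriques absolument réguliers et entropie universelle. *Probab. Theory Related Fields* **111** 585–608.

[17] Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes.* Springer, Berlin.

[18] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.
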